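\documentclass[reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TT}{\widetilde{\mathcal{T}}}
\newcommand{\one}{\mathbf{1}}

\title[Selective Induction Heads by Interpolation]{Selective Induction Heads by Interpolation:\\ How Attention Can Separate Lags After Mixing Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A selective induction head is an attention circuit that decides from the context which past position to copy. D'Angelo, Croce and Flammarion showed that a three-layer attention-only transformer with $K$ heads in its second layer implements such a circuit for $K$ contiguous lags. Most of their proof arranges for the evidence from different transitions to occupy different coordinates, and then retrieves it. We give a shorter proof, in the same architecture, that lets the evidence mix. A head with geometric attention weights evaluates the polynomial whose coefficients are the scores of the lags, and $K$ evaluations determine the scores. The argument does not use contiguity, so it proves the result for every set of lags. It also shows that $K-1$ heads suffice.
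\end{abstract}

\maketitle

\section{Introduction}

Explicit weight constructions are one of the main tools for understanding what transformers can compute in context. The best known example is the induction head \citep{olsson}, which copies the token that followed an earlier occurrence of the current one. D'Angelo, Croce and Flammarion \citep{dcf} introduced a \emph{selective} version, in which the distance to the copied token must itself be inferred. This paper gives a simpler proof of their main result, Proposition~1 of \citep{dcf}.

\textbf{The aggregation problem.}
The circuit scores each candidate lag $k$ by averaging a normalized transition probability $\tilde p_{i,k}$ over the positions $i$. One attention layer computes $\tilde p_{i,k}$, but writes it in coordinate $i-k$. Averaging over $i$ therefore adds up numbers that belong to different lags. The proof in \citep{dcf} prevents these collisions by assigning each residue class of positions modulo $K$ to its own head. It then sorts the stored numbers by lag with a cyclic matrix.

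\textbf{Aggregation by interpolation.}
The collisions are in fact harmless. Weight position $i$ by $z^i$ when averaging, and weight coordinate $j$ by $z^{-j}$ when reading the average. Then $\tilde p_{i,k}$ receives the factor
\[
z^i\,z^{-(i-k)}=z^k,
\]
which depends on the lag alone. One head thus evaluates at $z$ the polynomial whose $k$-th coefficient is the score of lag $k$. Interpolation recovers the coefficients linearly, so the next layer can use them as logits.

The whole proof is in Sec.~\ref{sec:proof}. Two cases that need their own constructions in \citep{dcf} follow from it at once (Sec.~\ref{sec:special}). App.~\ref{app:finite} comments on the convention for masks.

\section{Related Work}

Markov chains are a standard setting for the study of induction heads \citep{nichani,rajaraman}. The closest work is \citep{dcf}, to which we owe the task, the predictor and the division of labor among three layers. We reuse its first layer and its output layer. Pairing the query with the one-hot position of the key, as our third layer does, comes from its App.~F. Our contribution is the aggregation step, and we prove the borrowed parts again.

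D'Angelo and Flammarion \citep[Prop.~3]{df} later obtained the same mixture weights, for the lags $1,\dots,m$, with one head per layer. They add relative position embeddings to the attention values, which lets the first layer write $\tilde p_{i,k}$ directly in coordinate $k$. This operation is absent from the architecture of \citep{dcf}, where a key offers the same value to every query. Wei et al.~\citep{wei} also use relative position embeddings, to implement Bayesian model averaging in a related task.

The ingredients of our aggregation step are familiar. Geometric attention weights are those of ALiBi \citep{alibi}, and rotary embeddings \citep{rope} use cancelling exponentials to turn absolute positions into relative ones. Wang and E \citep{wang} approximate the extraction of a fixed lag by combining exponentially decaying heads. Orvieto et al.~\citep{orvieto} invert a Vandermonde matrix to recover the input of a linear recurrence from its state. We know of no earlier proof of the result of \citep{dcf} along these lines.

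\section{The Disentangled Transformer}\label{sec:model}

\textbf{Architecture.}
We use the model of \citep{dcf}, which goes back to \citep{friedman,nichani}. A sequence $s_{1:T}$ over a finite alphabet $\cS$ is encoded by the concatenated one-hot vectors $h^{(0)}_i=[e_{s_i},e_i]\in\mathbb R^{|\cS|+T}$. Head $r$ of layer $\ell$ has one weight matrix $\tilde A^{(\ell,r)}$ and computes
\[
\hat h^{(\ell,r)}_i=\sum_{j\le i}\cA^{(\ell,r)}_{ij}h^{(\ell-1)}_j,
\qquad
\cA^{(\ell,r)}_{ij}\propto\exp\big(h_i^{(\ell-1)\top}\tilde A^{(\ell,r)}h^{(\ell-1)}_j\big),
\qquad
\sum_{j\le i}\cA^{(\ell,r)}_{ij}=1 .
\]
The softmax temperature is absorbed in the matrix, and we omit $r$ when a layer has one head. The state $h_i^{(\ell)}$ is the concatenation of $h_i^{(\ell-1)}$ with the outputs of all heads of layer $\ell$. A three-layer model returns $\TT(s_{1:T})_T=\widetilde W_Oh_T^{(3)}$. Every state retains the initial encoding, and at every depth we write $\Pi$ for the coordinate projection with $\Pi h_i^{(\ell)}=e_i$.

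\textbf{Masks.}
A softmax has no zero entries. The equality in Proposition~1 of \citep{dcf} is obtained by penalizing unwanted positions with a parameter $\lambda$ and letting $\lambda\to\infty$. We follow the same convention. Put
\[
\log_\lambda x=\log x\quad(x>0),\qquad \log_\lambda 0=-\lambda ,
\]
applied entrywise to matrices. Then $\exp(\log_\lambda x)\to x$ for every $x\ge0$.

\section{Markov Chains and Lag Scores}\label{sec:task}

\textbf{Data.}
Fix a stochastic matrix $P^\star$ on $\cS$ and a set $\cK$ of $K\ge1$ positive integers, the \emph{lags}. Let $\hat k=\max\cK$. In an interleaved Markov chain of lag $k\in\cK$, each token $s_i$ with $i>\hat k$ is drawn from the row $P^\star(s_{i-k},\cdot)$. The task is to predict $s_{T+1}$ without knowing $k$.

\textbf{Scores.}
For $\hat k<i\le T$ and $k\in\cK$, define
\[
\tilde p_{i,k}=\frac{P^\star(s_{i-k},s_i)}{\sum_{l\in\cK}P^\star(s_{i-l},s_i)},
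\qquad
\bar p_k=\frac1{T-\hat k}\sum_{i=\hat k+1}^T\tilde p_{i,k}.
\]
When $T=\hat k$ we read the empty average as $\bar p_k=0$. Call $s_{1:T}$ \emph{admissible} if the denominators of all the $\tilde p_{i,k}$ are positive, so that the scores are defined. Every sequence that one of the chains can generate is admissible.

\section{How Can Attention Recover the Score of Each Lag?}

The following statement is Proposition~1 of \citep{dcf}, without the assumption that $\cK$ is an interval.

\begin{prop}\label{prop:main}
Let $\cK$ be any set of $K$ lags, let $T\ge\hat k$ and let $\beta\in\mathbb R$. There is a three-layer disentangled transformer $\TT$ with mask parameter $\lambda$, having $K$ heads in the second layer and one head in each other layer, such that for every admissible sequence
\begin{equation}\label{eq:main}
\lim_{\lambda\to\infty}\TT(s_{1:T})_T=\sum_{k\in\cK}\tilde w_k\,P^\star(s_{T-k+1},\cdot),
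\qquad
\tilde w_k=\frac{\exp(\beta\bar p_k)}{\sum_{l\in\cK}\exp(\beta\bar p_l)} .
\end{equation}
\end{prop}

There are finitely many sequences, so the convergence is uniform. If one lag $k^\star$ has the strictly largest score, the right-hand side tends to $P^\star(s_{T-k^\star+1},\cdot)$ as $\beta\to\infty$. This is the selective induction head.

\subsection{Proof of Proposition~\ref{prop:main}: Construction for Arbitrary Lags}\label{sec:proof}

Fix an admissible sequence. Arrows denote limits as $\lambda\to\infty$. We assume $T>\hat k$ until the last step.

\textbf{First layer: normalized transition probabilities.}
Take
\[
\tilde A^{(1)}=\begin{pmatrix}(\log_\lambda P^\star)^\top&0\\0&A^{(1)}\end{pmatrix},
\qquad A^{(1)}_{ij}=\log_\lambda\one[i-j\in\cK].
\]
The exponential of the logit of query $i$ and key $j$ tends to $P^\star(s_j,s_i)\,\one[i-j\in\cK]$. For $i>\hat k$ these limits have a positive sum, by admissibility. Hence the positional block $u_i$ of $\hat h_i^{(1)}$ satisfies
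\begin{equation}\label{eq:u}
u_i=\sum_{j\le i}\cA^{(1)}_{ij}e_j\;\longrightarrow\;\sum_{k\in\cK}\tilde p_{i,k}\,e_{i-k}\qquad(i>\hat k).
\end{equation}

\textbf{Second layer: evaluation of a polynomial.}
Number the heads $r=0,\dots,K-1$ and take
\[
\tilde A^{(2,r)}=\Pi^\top A^{(2,r)}\Pi,\qquad
A^{(2,r)}_{ij}=\log_\lambda\big(2^{rj}\,\one[j>\hat k]\big).
\]
Each $u_i$ is a block of $h^{(1)}_i$, so the output of head $r$ at position $T$ contains the block
\[
v_r=\sum_{i\le T}\cA^{(2,r)}_{Ti}u_i\;\longrightarrow\;
\frac1{Z_r}\sum_{i=\hat k+1}^T\sum_{k\in\cK}2^{ri}\,\tilde p_{i,k}\,e_{i-k},
\qquad Z_r=\sum_{i=\hat k+1}^T2^{ri}.
\]
Here we used \eqref{eq:u}; the terms with $i\le\hat k$ disappear because their weights vanish and the $u_i$ are probability vectors. Reading coordinate $j$ with weight $2^{-rj}$ gives
\begin{equation}\label{eq:key}
m_r:=\frac{Z_r}{T-\hat k}\sum_{j=1}^T2^{-rj}(v_r)_j
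\;\longrightarrow\;
\frac1{T-\hat k}\sum_{i=\hat k+1}^T\sum_{k\in\cK}2^{ri}\,2^{-r(i-k)}\,\tilde p_{i,k}
=\sum_{k\in\cK}2^{rk}\,\bar p_k .
\end{equation}

\textbf{Third layer: interpolation and lag selection.}
For $k\in\cK$, expand the Lagrange polynomial
\[
L_k(x)=\prod_{l\in\cK\setminus\{k\}}\frac{x-2^l}{2^k-2^l}=\sum_{r=0}^{K-1}\gamma_{k,r}\,x^r .
\]
Each $m_r$ is a fixed linear function of $h_T^{(2)}$. So there is a vector $c_k$, independent of $\lambda$ and of the sequence, for which \eqref{eq:key} yields
\begin{equation}\label{eq:score}
c_k^\top h^{(2)}_T=\sum_{r=0}^{K-1}\gamma_{k,r}\,m_r
\;\longrightarrow\;\sum_{l\in\cK}L_k(2^l)\,\bar p_l=\bar p_k .
\end{equation}
Take
\[
\tilde A^{(3)}=\Pi^\top A^{(3)}\Pi+\beta\sum_{k\in\cK}c_k\,e_{T-k+1}^\top\Pi,
\qquad A^{(3)}_{ij}=\log_\lambda\one[i-j+1\in\cK].
\]
For query $T$ and each $k\in\cK$, key $T-k+1$ has logit $\beta c_k^\top h_T^{(2)}\to\beta\bar p_k$. Every other key has logit $-\lambda$. Therefore $\cA^{(3)}_{T,T-k+1}\to\tilde w_k$, and the remaining entries of row $T$ tend to zero.

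\textbf{Output layer.}
Let $\widetilde W_O$ apply $P^{\star\top}$ to the first $|\cS|$ coordinates of $\hat h_T^{(3)}$ and ignore all other coordinates. Then
\[
\TT(s_{1:T})_T=P^{\star\top}\sum_{j\le T}\cA^{(3)}_{Tj}e_{s_j}
\;\longrightarrow\;\sum_{k\in\cK}\tilde w_k\,P^\star(s_{T-k+1},\cdot),
\]
which is \eqref{eq:main}. If $T=\hat k$, all scores are zero, and the last two steps apply with $c_k=0$. \qed

\subsection{An example and special cases}\label{sec:special}

\textbf{The smallest collision.}
Let $\cK=\{1,2\}$ and $T=4$. In the limit, head $r=1$ produces
\[
Z_1v_1=8u_3+16u_4=\big(\,8\tilde p_{3,2},\;\;8\tilde p_{3,1}+16\tilde p_{4,2},\;\;16\tilde p_{4,1},\;\;0\,\big).
\]
The second coordinate mixes the two lags. Yet the inner product with $(\frac12,\frac14,\frac18,\frac1{16})$ equals $2(\tilde p_{3,1}+\tilde p_{4,1})+4(\tilde p_{3,2}+\tilde p_{4,2})$. Thus $m_1=2\bar p_1+4\bar p_2$, which together with $m_0=\bar p_1+\bar p_2$ determines both scores.

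\textbf{One head fewer.}
For $T>\hat k$ the scores sum to one, so $m_0\to1$. In \eqref{eq:score} we may therefore replace $m_0$ by the coordinate $(\Pi h_T^{(2)})_T=1$ and delete head $r=0$. For $T=\hat k$ the second layer is not used at all. Hence Proposition~\ref{prop:main} also holds with $K-1$ heads in the second layer.

\textbf{Two lags and non-contiguous lags.}
In particular, one head per layer suffices for any two lags, a case that has a separate construction in \citep[App.~H]{dcf}. Sets with gaps are treated through examples in \citep[App.~G]{dcf}, with up to $\hat k-\min\cK+1$ heads. For $\cK=\{1,3,4\}$ that construction uses four heads, whereas two suffice here.

\section{Discussion}

\textbf{What the proof removes.}
The argument of \citep[Sec.~5.1]{dcf} partitions the positions into residue classes and checks that the vectors within a class have disjoint supports. It then tracks where each $\tilde p_{i,k}$ is stored, and aligns a cyclic matrix with those locations for each head and each key. Finally, it replaces the sizes of the classes by $(T-\hat k)/K$, an approximation that could be removed by rescaling each head. The variant in its App.~F changes how the cyclic matrix is addressed, but keeps these steps. Here they are all replaced by the two lines \eqref{eq:key} and \eqref{eq:score}, which hold at every length $T>\hat k$ and never recover an individual transition.

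\textbf{What it does not address.}
Like the proposition, our construction concerns the last position of a sequence of given length. The periodic weights of \citep{dcf} are designed to serve earlier positions as well, and their attention maps resemble those of trained models. We claim neither property. Interpolation also needs large coefficients: with base $2$, the entries of $c_k$ can be exponential in $T$. Any base greater than $1$ works equally well in the proof. With base $e^{1/T}$, the coefficients defining $m_r$ are at most $e^{K-1}$ and the nodes lie in $[1,e]$, at least $1/T$ apart. The entries of $c_k$ are then at most $(e(1+e)T)^{K-1}$ in absolute value. Finally, we do not study whether the highest score identifies the true lag, which is the separate Claim~1 of \citep{dcf}.

\section{Conclusion}

A selective induction head needs only the average evidence for each lag, and these averages survive the mixing of individual transitions. Geometric attention evaluates their generating polynomial, and the next layer interpolates it. This gives one short construction for all sets of lags, in the original architecture.

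\appendix

\section{Equality with Finite Weights}\label{app:finite}

Nothing above depends on this appendix. We have read Proposition~1 of \citep{dcf} as its proof does, with $\lambda\to\infty$ and with one head in each of the first and third layers. Its wording mentions neither condition. One could instead demand equality with finite weights and leave the number of third-layer heads free. That version is also true, but by table lookup: every map $F:\cS^T\to\mathbb R^{|\cS|}$ can then be realized.

If $T=1$, the output layer reads $F$ from $e_{s_1}$. Let $T\ge2$ and identify $\cS$ with $\{0,\dots,q-1\}$. In the first layer give key $j$ the logit $j\log q$. Then $x=\sum_{j=1}^Tq^js_j$ is a linear function of the token block of $\hat h_T^{(1)}$, and distinct sequences have distinct values of $x$. Set the $K$ matrices of the second layer to zero. For $r=1,\dots,q^T$, let head $r$ of the third layer, at query $T$, give logit $x+\log r$ to key $1$ and logit $0$ to the other keys. Its attention to key $2$ is a coordinate of its output, and equals
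\[
\frac1{re^x+T-1}=\frac1r\cdot\frac1{e^x+(T-1)/r}.
\]
By Cauchy's determinant formula, a square matrix $(1/(a_i+b_j))$ is invertible when the $a_i$ are distinct and positive and the $b_j$ are distinct and positive. These $q^T$ coordinates therefore form a basis of the real functions on $\cS^T$, and a suitable $\widetilde W_O$ returns $F$ exactly.

\end{document}
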